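# THE LENGTH OF THE THREAD: OPTIMAL CAUSAL ADDRESS LOSS OF ROTARY AND FREE POSITION CODES, UP TO UNIVERSAL CONSTANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Position codes are often compared by their margin when every address competes with every other, but attention is trained with cross entropy under a causal mask. We determine the smallest mean address cross entropy of one causal head, with position-only keys, queries and keys of norm at most one, and no additive bias. The error is a universal additive constant, independent of the number of addresses $N$, the dimension $d\ge2$, the logit scale $\beta$, and the retrieval offset $h<N$. With $\theta=h/N+d/(d+\beta)$, the optimum is $\log(1+N\theta Z)$ for arbitrary keys. In even dimension it is $\log(1+N\sqrt\theta\,T)$ for rotary keys with arbitrary frequencies, and $\log(1+NT)$ if each query must equal its rotary key. Here $Z$ and $T$ are explicit Bessel expressions in $d$ and $\beta$. For $h\le Nd/(d+\beta)$, the mask is therefore worth two extra dimensions to both free and rotary codes, and aligned rotary queries forfeit this gain. The main tool is a positive definite kernel that lies below the attention odds in both directions.

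## 1 INTRODUCTION

Retrieving the token at a given offset is a basic operation of Transformers. *The Fates' Spindle* (Anonymous, 2026) isolates it in the XoM task and finds that several positional encodings learn circular keys with target-aligned queries. That paper explains the circle by a margin objective. It then proposes Geometric RoPE, a frequency allocation whose margin is asymptotically optimal under a growth condition.

Its optimality theorems rest on two idealizations, both of which it acknowledges. Every address competes with every other, although XoM is causal. The margin also governs the loss only as the logit scale tends to infinity. Removing both raises three questions:

1. *What is the smallest loss that any position code can reach under a causal mask at a finite logit scale?*
2. *How much is lost by requiring rotary keys, when all frequencies are free?*
3. *Is aligning the query with its target the best way to use those keys?*

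We answer each up to universal constants, within that paper's addressing model. Our contributions are:

- **A causal lower bound in every dimension.** We bound the loss of arbitrary keys and queries, and match the bound with keys whose norms grow slowly.
- **A square root law for rotary codes.** The mask reduces the effective number of distractors by a factor $\theta$ for free codes, but only by $\sqrt\theta$ for rotary codes. One deliberately misaligned plane attains this gain.
- **The limits of alignment.** Geometric RoPE has optimal loss, up to a constant, when $\beta$ is at most the reciprocal of its certified margin deficit. At fixed dimension and offset, however, every aligned allocation needs a polynomially larger logit scale than the best rotary head.

## 2 PRELIMINARIES

### 2.1 THE CAUSAL ADDRESS LOSS

Let $N\ge2$, $d\ge2$, $\beta>0$ and $0\le h\le N-1$. Each address $t\in\{0,\dots,N-1\}$ has a key $k_t$ and a query $q_t$ in the unit ball of $\mathbb R^d$. The marker sits $h$ positions after its target, so the candidates for target $t$ are
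$$J_t=\{0,\dots,\min(t+h,N-1)\}.$$
The address loss (Anonymous, 2026, Eq. A.4) with uniform targets is
$$\mathcal L=\frac1N\sum_{t=0}^{N-1}\log S_t,\qquad S_t=\sum_{j\in J_t}e^{\beta q_t^\top(k_j-k_t)}.\tag{1}$$
The case $h=N-1$ is complete competition.

In an XoM sequence of length $N+h$, the candidate sets are the untruncated sets $\{0,\dots,t+h\}$. The three laws of Section 3.1 also hold for those sets. Extra candidates only increase $S_t$, and we prove the matching upper bounds without truncation.

### 2.2 THREE CLASSES OF CODES

A *free* code has arbitrary keys and queries. For $d=2\kappa$, identify $\mathbb R^d$ with $\mathbb C^\kappa$. A *rotary* code has keys
$$k_j=(e^{\mathrm ij\omega_r}u_r)_{r=1}^{\kappa},\qquad \sum_r|u_r|^2\le1,$$
with arbitrary frequencies, amplitudes and queries. An *aligned* code is a rotary code with $q_t=k_t$.

Throughout, $c,C>0$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are universal unless stated otherwise. We say that a class has *load* $X$ if the infimum $\mathcal L^\star$ of (1) over the class satisfies
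$$\log(cX)\le\mathcal L^\star\le\log(1+CX).\tag{2}$$
Since $\mathcal L^\star\ge0$, this gives $\mathcal L^\star=\log(1+X)+O(1)$. It also locates the threshold for any fixed loss level $\delta>0$: the level is attainable when $X<\delta/C$ and unattainable when $X>e^\delta/c$.

For $v$ uniform on the unit sphere of $\mathbb R^d$, define
$$Z_d(b)=\mathbb E\,e^{-b(1-v_1)}=\Gamma(d/2)\,(2/b)^{d/2-1}e^{-b}I_{d/2-1}(b),$$
where $I_\nu$ is the modified Bessel function. Finally, put
$$T_d(\beta)=Z_2(2\beta/d)^{d/2},\qquad \ell=1+\frac\beta d,\qquad \theta=\frac hN+\frac1\ell .$$

## 3 THE OPTIMAL LOSS UNDER A CAUSAL MASK

### 3.1 THREE LAWS

For all parameters in Section 2.1, with $d$ even for the rotary classes, the loads are
$$\boxed{X_{\rm free}=N\theta\,Z_d(\beta),\qquad X_{\rm rot}=N\sqrt\theta\;T_d(\beta),\qquad X_{\rm aligned}=N\,T_d(\beta).}\tag{3}$$
These are Theorems C.2 and D.3. No relation among $N$, $d$ and $\beta$ is required.

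### 3.2 THE MASK IS WORTH TWO DIMENSIONS

Under complete competition, $\theta\asymp1$. For $h\le N/\ell$ we have $\theta\asymp1/\ell$, and Lemma A.2 turns (3) into
$$X_{\rm free}\asymp N Z_{d+2}(\beta),\qquad X_{\rm rot}\asymp N T_{d+2}(\beta).$$
At such offsets, an optimal causal head of dimension $d$ performs like an optimal unmasked head of dimension $d+2$.

For fixed $d$ and $\beta\ge1$, $Z_d(\beta)$ has order $\beta^{-(d-1)/2}$ and $T_d(\beta)$ has order $\beta^{-d/4}$. Substituting in (3) gives Table 1.

**Table 1: Order of the smallest logit scale reaching loss $\delta$ as $N\to\infty$.** Here the constants depend on the fixed $d$ and $\delta$.

| Class | Any offset $h$ | $d=2$, bounded $h$ |
|---|---|---|
| Aligned | $N^{4/d}$ | $N^2$ |
| Rotary | $(Nh)^{2/d}+N^{4/(d+2)}$ | $N$ |
| Free | $h^{2/(d-1)}+N^{2/(d+1)}$ | $N^{2/3}$ |

### 3.3 WHY NO CODE DOES BETTER

Energy bounds usually add the attention odds in both directions of each pair. Under a mask, one direction is hidden and may be exponentially large. Lemma B.1 therefore constructs a positive definite kernel below the *minimum* of the two directions. Positive definiteness lets us average any code over rotations, which leaves an explicit second moment to estimate.

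For rotary codes, let $\Delta$ measure the total misalignment of the query. Away from the ends of the sequence, the past and the next $h$ addresses give, respectively,
$$S_t\gtrsim \frac{N\,T_d(\beta)\,e^{\Delta/(4\ell)}}{\sqrt{1+\Delta}},\qquad S_t\gtrsim h\,T_d(\beta)\sqrt{1+\Delta}.$$
Misalignment can suppress the past only by exposing the addresses between the target and the marker. Multiplying the two bounds produces the square root in (3).

## 4 A BETTER PHASE FOR ROPE IN XOM

### 4.1 WHEN ALIGNMENT CANNOT BE IMPROVED

Geometric RoPE with a prime power number $\kappa$ of planes has margin at least $1-\varepsilon$, where $\varepsilon=(\varrho-1)/\sqrt\kappa$, whenever $N\le\kappa^\varrho-1$ for an integer $\varrho\ge2$ (Anonymous, 2026, Theorem D.2). Its loss is thus at most $\log(1+Ne^{-\beta(1-\varepsilon)})$.

If $\beta\varepsilon\le1$, then $\beta\le d$ and $\theta\ge1/2$. Jensen's inequality gives $Z_d(\beta)\ge e^{-\beta}$, so this loss is at most $\log(1+2eX_{\rm free})$. In this range, no code improves on Geometric RoPE by more than a universal additive constant.

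The aligned circle of frequency $2\pi/N$ has loss at most $\log(1+NZ_2(\beta))$. To see this, bound each distractor's term by the average over the adjacent arc nearer the target. By (3), the circle is optimal in the plane up to an additive constant when $h$ is at least a fixed fraction of $N$.

### 4.2 A MISALIGNED PLANE

When $\theta$ is small, alignment loses a factor $1/\sqrt\theta$ in load, whatever the frequencies. To recover it, put $m=\lceil\sqrt{2\beta\theta/d}\,\rceil$. In the main case $N>m$, give one plane the frequency and query phase lead
$$\omega_1=\frac{2\pi}m+\frac1{mN},\qquad \varphi_1=\frac1m.\tag{4}$$
The first term of $\omega_1$ separates residues modulo $m$. The second term, together with the phase lead, ranks the addresses in the target's residue class by recency.

The other planes stay aligned. The phase lead does not depend on $t$, so an ordinary RoPE head realizes it with one pre-rotation query for the marker.

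### 4.3 THE PRICE OF ROTATION

Suppose $d\to\infty$ and $\beta=o(d)$. Then $\theta\asymp1$, and Lemma A.2 gives
$$X_{\rm rot}/X_{\rm free}\asymp\exp\!\Big((1+o(1))\frac{\beta^4}{8d^3}\Big).$$
In this regime, the rotary load is within a bounded factor of the free load exactly when $\beta=O(d^{3/4})$.

## 5 LIMITATIONS

The results concern the address loss of one head with position-only keys and no additive bias. They do not cover token loss, several heads or layers, or training dynamics.

The constants are not optimized, and the gain from the mask is unbounded only when $\beta/d$ is. The optimal constructions use an averaging argument, apart from the explicit plane (4). Equation (2) does not determine how fast the loss vanishes when the load is very small, so it does not determine optimal margins.

## 6 CONCLUSION

Up to a universal additive constant, the optimal causal address loss has a closed form for free, rotary and aligned codes. For short offsets the mask supplies two extra dimensions. A rotary head can use them only by moving its query out of phase with the target.

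## 7 RELATED WORK

The task and addressing model are from Anonymous (2026). RoPE is due to Su et al. (2024), and Barbero et al. (2024) analyze aligned positional heads. Jiang et al. (2024) and Alcala et al. (2026) study free queries under complete competition in the zero temperature limit.

At finite temperature, Lucibello & Mézard (2024) compute the exponential retrieval threshold of random patterns. Bruno et al. (2026) identify the critical scale for uniformly random keys, and Chen et al. (2025) obtain a logarithmic scale for nearly simplicial tokens. Those results concern prescribed ensembles, while (3) optimizes over keys and queries under a mask.

Several tools are established. Uniform measure minimizes Gaussian energy on a sphere, as used by Wang & Isola (2020). Random frequencies go back to Erdős & Rényi (1957), and Fejér positivity is standard for power sums (Montgomery, 1994). The outward push in Lemma C.1 follows Ambrus et al. (2020, Lemma 2.4). Bounding an ordered sum through square roots of densities was suggested by Arikan's (1996) guessing inequality. Our growing key norms imitate the recency slope of ALiBi (Press et al., 2021).

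To our knowledge, the kernel of Lemma B.1, the dimension-uniform causal lower bounds, and the rotary square root law are new.

## REFERENCES

J. Alcala, R. Andreeva, V. A. Kobzar, D. G. Mixon, S. Na, S. Sule, Y. Xie. Neural collapse in the orthoplex regime. arXiv:2603.20587, 2026.

G. Ambrus, P. Nielsen, C. Wilson. New estimates for convex layer numbers. arXiv:2006.03799, 2020.

Anonymous. The Fates' Spindle: Rotation representation emerges for relative position in Transformer. Submitted to ICLR 2027, 2026.

E. Arikan. An inequality on guessing and its application to sequential decoding. *IEEE Trans. Inf. Theory*, 42:99–105, 1996.

F. Barbero, A. Vitvitskyi, C. Perivolaropoulos, R. Pascanu, P. Veličković. Round and round we go! What makes rotary positional encodings useful? arXiv:2410.06205, 2024.

G. Bruno, S. Chen, Z. Lin, Y. Polyanskiy, P. Rigollet. Scaling limits of long-context transformers. arXiv:2605.08505, 2026.

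S. Chen, Z. Lin, Y. Polyanskiy, P. Rigollet. Critical attention scaling in long-context transformers. arXiv:2510.05554, 2025.

P. Erdős, A. Rényi. A probabilistic approach to problems of Diophantine approximation. *Illinois J. Math.*, 1:303–315, 1957.

J. Jiang, J. Zhou, P. Wang, Q. Qu, D. Mixon, C. You, Z. Zhu. Generalized neural collapse for a large number of classes. *ICML*, 2024.

C. Lucibello, M. Mézard. The exponential capacity of dense associative memories. *Phys. Rev. Lett.*, 132:077301, 2024.

H. L. Montgomery. *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*. AMS, 1994.

O. Press, N. A. Smith, M. Lewis. Train short, test long: Attention with linear biases enables input length extrapolation. arXiv:2108.12409, 2021.

J. Su, M. Ahmed, Y. Lu, S. Pan, W. Bo, Y. Liu. RoFormer: Enhanced transformer with rotary position embedding. *Neurocomputing*, 568:127063, 2024.

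T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.

## APPENDIX

## A ESTIMATES ON THE SPHERE

For $b\ge0$, let $P_b$ be the law on the unit sphere of $\mathbb R^d$ with density proportional to $e^{bv_1}$, and write $Y=1-v_1$. Differentiation gives $-(\log Z_d)'(b)=\mathbb E_bY$ and shows that $\log Z_d$ is decreasing and convex.

**Lemma A.1 (Moments).** *For $d\ge2$ and $b\ge0$,*
$$b\,\mathbb E_bv_2^2\le1,\qquad \frac1{4(1+b/d)}\le\mathbb E_bY\le(\mathbb E_bY^2)^{1/2}\le\frac6{1+b/d}.$$
*Consequently, for $0\le b'\le b$,*
$$\frac{b-b'}{4(1+b/d)}\le\log\frac{Z_d(b')}{Z_d(b)}\le\frac{6(b-b')}{1+b'/d}.\tag{A.1}$$

*Proof.* The angle $\alpha=\arccos v_1$ has density proportional to $e^{b\cos\alpha}\sin^{d-2}\alpha$ on $[0,\pi]$. Integrating the derivative of $e^{b\cos\alpha}\sin^{d-1}\alpha$ gives
$$b\,\mathbb E_b(1-v_1^2)=(d-1)\,\mathbb E_bv_1 .$$
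Hence $b\,\mathbb E_bv_2^2=\mathbb E_bv_1\le1$. Since $1-v_1^2\le2Y$, the same identity gives $\mathbb E_bY\ge(d-1)/(d-1+2b)\ge1/(1+4b/d)$.

Substitute $\alpha=2\alpha'$ in the integral for $Z_d(b/2)$. Using $1-\cos\alpha\ge2(1-\cos\alpha')$ and $\sin\alpha\le2\sin\alpha'$, we get
$$\mathbb E_be^{bY/2}=Z_d(b/2)/Z_d(b)\le2^{d-1}.$$
Thus $P_b(bY/2>d+y)\le e^{-y}$, and $\|bY/2\|_2\le d+\sqrt2\le2d$. It follows that $\|Y\|_2\le\min(2,4d/b)\le6/(1+b/d)$. Integration gives (A.1). □

**Lemma A.2 (Comparisons).** *For $d\ge2$, even where $T_d$ appears,*
$$Z_2(b)\asymp(1+b)^{-1/2},\qquad Z_{d+2}(\beta)\asymp Z_d(\beta)/\ell,\qquad T_{d+2}(\beta)\asymp T_d(\beta)/\sqrt\ell,$$
$$\log\frac{T_d(\beta)}{Z_d(\beta)}=\frac{(d-2)\beta^4}{8d^3(d+2)}+O(\beta^6/d^5).$$

*Proof.* The first claim follows from $2\alpha^2/\pi^2\le1-\cos\alpha\le\alpha^2/2$ on $[-\pi,\pi]$.

With $\nu=d/2-1$, the Bessel recurrence gives
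$$\frac{Z_d(\beta)}{Z_{d+2}(\beta)}=\frac\beta d\,\frac{I_\nu(\beta)}{I_{\nu+1}(\beta)}=1+\frac\beta d\,\frac{I_{\nu+2}(\beta)}{I_{\nu+1}(\beta)}.$$
Since $I_\nu$ decreases in $\nu\ge0$, this ratio lies between $\max(1,\beta/d)$ and $\ell$.

Let $F=-\log Z_2$. The derivative of $\kappa F(\beta/\kappa)$ in $\kappa$ is $F(b)-bF'(b)$ at $b=\beta/\kappa$. By the first claim and Lemma A.1, this equals $\frac12\log(1+b)+O(1)$. Integrating over $[d/2,d/2+1]$ proves the third claim.

Finally, $e^bZ_d(b)=\prod_n(1+b^2/j_n^2)$, where $j_n$ are the positive zeros of the Bessel function of order $\nu$. The Rayleigh sums $\sum_n j_n^{-2p}$ for $p=1,2,3$ are
$$\frac1{2d},\qquad\frac1{2d^2(d+2)},\qquad\frac1{d^3(d+2)(d+4)}.$$
As $|\log(1+y)-y+y^2/2|\le y^3/3$ for $y\ge0$,
$$\log Z_d(b)=-b+\frac{b^2}{2d}-\frac{b^4}{4d^2(d+2)}+O(b^6/d^5).$$
Apply this to $Z_d(\beta)$ and to $Z_2(2\beta/d)$. □

## B AN ENERGY INEQUALITY FOR ORDERED CODES

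For a query–key pair $x=(q,k)$, write $z=(q+k)/2$ and $w=(q-k)/2$. For two pairs, put
$$M(x,x')=e^{q^\top(k'-k)},\qquad A(x,x')=\tfrac12(q+q')^\top(k'-k).$$
Then $A$ is antisymmetric, and
$$\log M(x,x')=A(x,x')-\tfrac12\|z-z'\|^2+\tfrac12\|w-w'\|^2.\tag{B.1}$$

For a compactly supported probability measure $\mu$ on pairs, let
$$\mathcal E=\iint e^{-\|z-z'\|^2/2}\,d\mu\,d\mu .$$
The *tilted law* of $(x,x')$ has density $\mathcal E^{-1}e^{-\|z-z'\|^2/2}$ with respect to $\mu\otimes\mu$. Let $\sigma^2$ be the mean of $A^2+\|w-w'\|^2$ under this law.

**Lemma B.1 (Ordered energy bound).** *Let $x_1,\dots,x_n$ be pairs, and let $\mathcal G\subseteq O(d)$ be a compact group. Let $\mu$ be the law of $(Oq_t,Ok_t)$, with $t$ uniform and $O$ an independent Haar element of $\mathcal G$. Then*
$$\frac1n\sum_{t=1}^n\sum_{j\le t}M(x_t,x_j)\ \ge\ \frac{n\,\mathcal E}{4\pi(1+\sigma)}.$$

*Proof.* Let $\xi$ be a standard Gaussian vector, and define
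$$U=A(x,x')+\xi^\top(w-w'),\qquad K(x,x')=e^{-\|z-z'\|^2/2}\,\mathbb E\,e^{-|U|}.$$
The kernel $K$ is symmetric, nonnegative and $O(d)$-invariant. Since $e^{-|U|}\le e^U$, (B.1) gives $K\le M$. Hence
$$\sum_t\sum_{j\le t}M(x_t,x_j)\ge\tfrac12\sum_{t,j}K(x_t,x_j).\tag{B.2}$$

For $u\in\mathbb R^d$, set
$$g_x(u)=(2\pi)^{-d/4}e^{-\|u-2z\|^2/4},\qquad \Lambda_x(u)=u^\top w-\|z\|^2+\tfrac12\|k\|^2 .$$
The product $g_xg_{x'}$ is $e^{-\|z-z'\|^2/2}$ times the density of $z+z'+\xi$. Direct expansion gives $\Lambda_x(u)-\Lambda_{x'}(u)=U$ at $u=z+z'+\xi$. So for every compactly supported signed measure $\nu$ and every real $\tau$,
$$\Phi_\nu(\tau):=\iint e^{-\|z-z'\|^2/2}\,\mathbb E\,e^{\mathrm i\tau U}\,d\nu\,d\nu=\int\Big|\int g_x(u)e^{\mathrm i\tau\Lambda_x(u)}\,d\nu(x)\Big|^2du\ge0 .$$
The Fourier representation of $e^{-|U|}$ now gives
$$\iint K\,d\nu\,d\nu=\int\frac{\Phi_\nu(\tau)}{\pi(1+\tau^2)}\,d\tau\ge0 .$$
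This quadratic form is therefore convex. By invariance and Jensen's inequality, $n^{-2}\sum_{t,j}K(x_t,x_j)\ge\iint K\,d\mu\,d\mu$.

From $\cos y\ge1-y^2/2$ we get $\Phi_\mu(\tau)\ge\mathcal E(1-\tau^2\sigma^2/2)$. As $\Phi_\mu\ge0$ everywhere, we may keep only $|\tau|\le1/(1+\sigma)$. There $\Phi_\mu\ge\mathcal E/2$ and $1+\tau^2\le2$. Thus $\iint K\,d\mu\,d\mu\ge\mathcal E/(2\pi(1+\sigma))$, and (B.2) finishes the proof. □

## C FREE CODES

In this appendix $Z=Z_d$. For the lower bound we multiply all queries and keys by $\sqrt\beta$, so that the terms of $S_t$ are $M(x_t,x_j)$.

**Lemma C.1 (Size of an accurate code).** *Suppose $\|q_t\|=\sqrt\beta$ and $\|k_t\|\le\sqrt\beta$ for $1\le t\le n$.*

*(a) If $\sum_{j\le t}M(x_t,x_j)\le2$ for all $t$, then $n\lesssim\ell/Z(\beta)$.*

*(b) If $\sum_{j=1}^nM(x_t,x_j)\le2$ for all $t$, then $n\le2/Z(\beta)$.*

*Proof.* (a) If $\beta\le1$, every term is at least $e^{-2}$, so $n\le2e^2$. Assume $\beta>1$. Define the depth of a pair by
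$$a=\beta-\|z\|^2=2z^\top w+\|w\|^2,\qquad\text{where } z^\top w=\tfrac14(\beta-\|k\|^2)\ge0 .$$
We split the pairs into groups. Each group inherits the hypothesis, so Lemma B.1 with $\mathcal G=O(d)$ bounds its size by $8\pi(1+\sigma)/\mathcal E$.

Write $\rho=\|z\|$, $\rho'=\|z'\|$ and $b=\rho\rho'$. Rotation invariance of $\mu$ gives
$$\mathcal E=\iint e^{-(\rho-\rho')^2/2}Z(b)\,d\mu\,d\mu .$$
Under the tilted law, given $x$ and $\rho'$, we have $z'=\rho'v$, where $v$ has law $P_b$ about the axis of $z$. Any axis will do if $b=0$. Because $\|q\|=\|q'\|$,
$$A=(q+q')^\top(z'-z)=\rho'^2-\rho^2+(w+w')^\top(z'-z).\tag{C.1}$$

**Shallow pairs.** For each integer $i\ge0$, form the group with $a\le\beta/2$ and $i\sqrt\ell\le a<(i+1)\sqrt\ell$. Put $y=i/\sqrt\ell$ and $B=(1+y)\ell$. Within this group,
$$\|w\|^2\le B,\qquad z^\top w\le B/2,\qquad|\rho-\rho'|\le\sqrt{\ell/(2\beta)}\le1,\qquad \beta/2\le b\le\beta-y\ell .$$
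By (A.1), $\mathcal E\gtrsim Z(\beta)e^{y/4}$.

Let $w_\perp$ be the component of $w$ orthogonal to $z$. Then
$$w^\top(z'-z)=(\rho'-\rho)\,w^\top v-(z^\top w)\,Y+\rho\,w_\perp^\top v .$$
We have $1+b/d\ge\ell/2$ and $\rho^2/b\le2$. By Lemma A.1, the three terms have $L^2$ norms at most $\sqrt B$, $6B/\ell$ and $\sqrt{2B}$. The tilted law is symmetric, so the same bounds apply to $w'^\top(z'-z)$.

Also $|\rho'^2-\rho^2|\le\sqrt\ell$ and $\|w-w'\|\le2\sqrt B$. Hence $1+\sigma\lesssim(1+y)\sqrt\ell$. The number of shallow pairs is at most
$$\frac{C\sqrt\ell}{Z(\beta)}\sum_{i\ge0}\Big(1+\frac i{\sqrt\ell}\Big)e^{-i/(4\sqrt\ell)}\lesssim\frac\ell{Z(\beta)} .$$

**Deep pairs.** Group the pairs with $a>\beta/2$ by the integer part of $\rho$. There are at most $2\sqrt\beta$ groups. In each, $b\le\beta/2$, so (A.1) gives $\mathcal E\gtrsim Z(\beta)e^{\beta/(8\ell)}$.

By Lemma A.1, the tilted mean of $\|z-z'\|^2=(\rho-\rho')^2+2bY$ is at most $1+12\beta/\ell$. By (C.1), $|A|\le2\sqrt\beta\,\|z-z'\|$. With $\|w-w'\|\le2\sqrt\beta$, this gives $1+\sigma\lesssim\sqrt{\beta(1+\beta/\ell)}$. The number of deep pairs is at most
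$$\frac{C\ell}{Z(\beta)}\cdot\frac\beta\ell\sqrt{1+\frac\beta\ell}\;e^{-\beta/(8\ell)}\lesssim\frac\ell{Z(\beta)} .$$

(b) Each off-diagonal term is at most one, so $q_t^\top(k_t-k_j)\ge0$. The query norms are equal, so $q_t^\top(z_t-z_j)\ge0$ as well. Choose $\lambda_t\ge0$ such that $y_t=z_t+\lambda_tq_t$ has norm $\sqrt\beta$. Then
$$(y_t-y_j)^\top(z_t-z_j)\ge\|z_t-z_j\|^2,\qquad\text{so}\qquad\|y_t-y_j\|\ge\|z_t-z_j\|.$$
Apply the AM–GM inequality and (B.1) to the two directions of each pair:
$$2n\ge\sum_{t,j}M(x_t,x_j)\ge\sum_{t,j}e^{-\|z_t-z_j\|^2/2}\ge\sum_{t,j}e^{-\|y_t-y_j\|^2/2}\ge n^2Z(\beta).$$
The last step averages the positive definite Gaussian kernel over $O(d)$, as in Lemma B.1. □

**Theorem C.2 (Free optimum).** *For $N,d\ge2$, $\beta>0$ and $0\le h<N$, free codes have load $N\theta Z_d(\beta)$.*

*Proof.* **Lower bound.** Fix $s\ge1$ and let $I=\{t:S_t\le s\}$. Keep each element of $I$ independently with probability $1/(2s)$. Given that $t$ is kept, the sum of $M(x_t,x_j)$ over kept $j<t$ has mean at most $1/2$. It is therefore at most one with probability at least $1/2$. Deleting the other targets leaves, in some outcome, a list of at least $|I|/(4s)$ pairs.

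A zero query in this list has at most one competitor, so there are at most two zero queries. Delete them. Every remaining term is at most one, so scaling each query up to norm $\sqrt\beta$ increases no term. Lemma C.1(a) gives $|I|\lesssim s\ell/Z(\beta)$.

Next, split the addresses into at most $2N/(h+1)$ intervals of at most $h+1$ addresses each. Within an interval, every address is a candidate for every other. The same thinning, followed by Lemma C.1(b), shows that each interval contains $O(s/Z(\beta))$ elements of $I$. Together,
$$|I|\lesssim\frac s{Z(\beta)}\min\Big(\ell,\frac N{h+1}\Big)\le\frac{2s}{\theta Z(\beta)} .$$
Thus the $i$th smallest $S_t$ is at least $c\,i\,\theta Z(\beta)$. Averaging logarithms and using $N!\ge(N/e)^N$ proves the lower bound.

**Upper bound.** Return to the unit ball, and take independent uniform unit vectors $v_j$ for $0\le j<N+h$. Put $q_t=v_t$ and $k_j=r_jv_j$. For $j\ne t$,
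$$\mathbb E\,e^{\beta q_t^\top(k_j-k_t)}=Z(\beta r_j)\,e^{\beta(r_j-r_t)} .$$
If $\beta\le2$, then $\theta\ge1/2$, and $r_j=1$ gives $\mathbb E(S_t-1)\le4N\theta Z(\beta)$.

If $\beta>2$, let $\eta=1/(4N\theta)$ and $\beta r_j=\beta-\eta(N+h-1-j)$. Then $0\le\beta-\beta r_j\le\ell/2\le\beta/2$, so (A.1) gives $Z(\beta r_j)\le e^6Z(\beta)$. Hence
$$\mathbb E(S_t-1)\le e^6Z(\beta)\big(1/\eta+he^{\eta h}\big)\lesssim N\theta Z(\beta).$$
In both cases, Jensen's inequality gives $\mathbb E\mathcal L\le\log(1+CN\theta Z(\beta))$. □

## D ROTARY CODES

Let $d=2\kappa$ and $T=T_d(\beta)$. Fix a rotary code and a target $t$. Put $a_r=\beta|q_{t,r}||u_r|$, and let $\varphi_r$ be the phase of $q_{t,r}$ relative to $k_{t,r}$. Cauchy–Schwarz gives $\sum_ra_r\le\beta$. Address $t+n$ contributes $G(n\omega)$ to $S_t$, where
$$G(\alpha)=\exp\Big(-\sum_ra_r\cos\varphi_r\,(1-\cos\alpha_r)+\sum_ra_r\sin\varphi_r\sin\alpha_r\Big).$$

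If a coefficient $a_r\cos\varphi_r$ is negative, replace it by zero and keep $a_r\sin\varphi_r$. This increases neither $G$ nor $a_r$. For lower bounds we may therefore assume $|\varphi_r|\le\pi/2$. Define
$$\Delta=\sum_ra_r\sin^2(\varphi_r/2),\qquad H=\min(h,\,t,\,N-1-t).$$

**Lemma D.1 (The past).** $S_t\gtrsim(t+1)\,T\,e^{\Delta/(4\ell)}/\sqrt{1+\Delta}$.

*Proof.* Let $O_\alpha$ rotate plane $r$ by $\alpha_r$. Let $x$ be the pair with $q_r=\sqrt{a_r}\,e^{\mathrm i\varphi_r}$ and $k_r=\sqrt{a_r}$, so that $M(x,O_\alpha x)=G(\alpha)$. Apply Lemma B.1 to $x_j=O_{j\omega}x$ for $0\le j\le t$, with $\mathcal G$ the torus of all $O_\alpha$. Every inner sum in that lemma is at most $S_t$.

Put $b_r=|z_r|^2=a_r\cos^2(\varphi_r/2)$, so that $\sum_rb_r\le\beta-\Delta$. Convexity and monotonicity of $\log Z_2$, followed by (A.1) in dimension two, give
$$\mathcal E=\prod_rZ_2(b_r)\ge Z_2\Big(\frac{\beta-\Delta}\kappa\Big)^\kappa\ge T\,e^{\Delta/(4\ell)} .$$

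Under the tilted law, the relative angles $\alpha_r$ are independent and symmetric, with densities proportional to $e^{b_r\cos\alpha_r}$. Also $A=\sum_ra_r\sin\varphi_r\sin\alpha_r$. By Lemma A.1,
$$\mathbb EA^2=\sum_r4(a_r-b_r)\,b_r\,\mathbb E\sin^2\alpha_r\le4\Delta .$$
Since $\|w-w'\|^2\le4\|w\|^2=4\Delta$, we get $\sigma^2\le8\Delta$. □

**Lemma D.2 (The window around the target).** $S_t\gtrsim(H+1)\,T\sqrt{1+\Delta}$.

*Proof.* For real $\alpha$, $|\varphi|\le\pi/2$, $\psi=\sin\varphi$ and $|\lambda|\le1/2$, we claim that
$$\cos(\alpha+\lambda\psi)-1\le-\tfrac13\lambda^2\psi^2-\cos\varphi\,(1-\cos\alpha)-\lambda\psi\sin\alpha.\tag{D.1}$$
The right side minus the left side is
$$\big(1-\cos\lambda\psi-\tfrac13\lambda^2\psi^2\big)+(\cos\lambda\psi-\cos\varphi)(1-\cos\alpha)+(\sin\lambda\psi-\lambda\psi)\sin\alpha .$$
The first term is at least $\lambda^2\psi^2/8$ by Taylor's theorem. The second is at least $\psi^2\sin^2\alpha/8$, because $\cos\lambda\psi\ge1-\psi^2/8$, $\cos\varphi\le1-\psi^2/2$ and $1-\cos\alpha\ge\frac12\sin^2\alpha$. The third is at least $-|\lambda|\psi^2|\sin\alpha|/24$. The AM–GM inequality proves (D.1).

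Now take the vector $\psi=(\sin\varphi_r)_r$, and define on the torus
$$g(\alpha)=e^{-\sum_ra_r(1-\cos\alpha_r)},\qquad f(\alpha)=\int_{-1/2}^{1/2}(1-2|\lambda|)\,g(\alpha+\lambda\psi)\,d\lambda .$$
Since $|\varphi_r|\le\pi/2$, we have $\sum_ra_r\psi_r^2\ge2\Delta$. Summing (D.1) with weights $a_r$ gives
$$0\le f(\alpha)\le\big(G(\alpha)+G(-\alpha)\big)\int_{-1/2}^{1/2}e^{-2\lambda^2\Delta/3}\,d\lambda\lesssim\frac{G(\alpha)+G(-\alpha)}{\sqrt{1+\Delta}} .$$

The Fourier coefficients of $g$ are nonnegative and summable, and the triangle function has a nonnegative Fourier transform. Hence $f$ has nonnegative summable Fourier coefficients. Its mean is $\frac12\prod_rZ_2(a_r)\ge T/2$. Keeping only the constant Fourier term,
$$\frac{(H+1)^2T}2\le\sum_{i,j=0}^Hf\big((i-j)\omega\big)\le(H+1)\sum_{|n|\le H}f(n\omega)\lesssim\frac{(H+1)S_t}{\sqrt{1+\Delta}} .$$
The last step uses $t+n\in J_t$ for $|n|\le H$. □

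**Theorem D.3 (Rotary optima).** *For $N\ge2$, even $d\ge2$, $\beta>0$ and $0\le h<N$, rotary codes have load $N\sqrt\theta\,T_d(\beta)$, and aligned codes have load $NT_d(\beta)$.*

*Proof.* **Lower bounds.** An aligned code has $\Delta=0$. Lemma D.1 gives $S_t\gtrsim(t+1)T$, and hence $\mathcal L\ge\log(cNT)$.

In general, $1+\Delta\le2\ell e^{\Delta/(2\ell)}$, so Lemma D.1 gives $S_t\gtrsim(t+1)T/\sqrt\ell$. Multiplying Lemmas D.1 and D.2 gives $S_t\gtrsim T\sqrt{(t+1)(H+1)}$.

Let $p_t=(t+1)(N-t)/N^2$. Then $t+1\ge Np_t$ and $H+1\ge(h+1)p_t$, so
$$S_t\gtrsim p_tNT\max\Big(\frac1{\sqrt\ell},\sqrt{\frac hN}\Big)\gtrsim p_tN\sqrt\theta\,T .$$
The mean of $\log p_t$ is at least $-2$, which proves the rotary lower bound.

**Aligned construction.** Give all planes equal amplitude, so that $a_r=b:=\beta/\kappa$. Every distractor has a lag $n=t-j$ in
$$\mathcal N=\{-h,\dots,N-1\}\setminus\{0\}.$$
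An aligned plane with an independent uniform frequency contributes the factor $Z_2(b)$ to the expected term at each such lag. Choosing every plane this way yields frequencies with $S_t\le1+2NT$ for all $t$.

This proves the aligned upper bound. It also proves the rotary upper bound when $b\le1$, since then $\theta\ge2/3$.

**Misaligned construction.** Let $b>1$ and $m=\lceil\sqrt{b\theta}\,\rceil$. Since $b\theta\ge b/(1+b/2)\ge2/3$, we have $m\asymp\sqrt{b\theta}$. Also $m^2\ge bh/N$. We will choose the first plane so that
$$W:=\sum_{n\in\mathcal N}e^{b(\cos(n\omega_1+\varphi_1)-\cos\varphi_1)}\lesssim\frac{Nm}b.\tag{D.2}$$
By Lemma A.2, $Nm/b\asymp N\sqrt\theta\,Z_2(b)$. Choosing the other planes at random as before then yields frequencies with
$$S_t\le1+WZ_2(b)^{\kappa-1}\le1+CN\sqrt\theta\,T\qquad\text{for all }t.$$

It remains to prove (D.2). If $N\le m$, take $\omega_1=\pi/N$ and $\varphi_1=0$. Using $e^{-y}\le1/y$,
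$$W\le2\sum_{n\ge1}e^{-2bn^2/N^2}\lesssim N^2/b\le Nm/b .$$

If $N>m$, use (4). Then
$$n\omega_1+\varphi_1=\frac{2\pi n}m+\eta_n,\qquad\eta_n=\frac{1+n/N}m\in\Big(0,\frac2m\Big).$$
There are three kinds of lag.

1. *The lag has distance $j\ge1$ from $m\mathbb Z$.* The angle has distance at least $(2\pi j-2)/m\ge4j/m$ from $2\pi\mathbb Z$. Its cosine is at most $1-3j^2/m^2$, while $\cos\varphi_1\ge1-1/(2m^2)$. The term is at most $e^{-2bj^2/m^2}\le m^2/(2bj^2)$. Each $j$ occurs for at most $6N/m$ lags, so these lags contribute $O(Nm/b)$.

2. *The lag is $n=im$ with $i\ge1$.* Here $\eta_n-\varphi_1=i/N$, and $\sin y\ge1/(3m)$ on $[1/m,2/m]$. The term is at most $e^{-bi/(3mN)}$, so these lags contribute at most $3Nm/b$.

3. *The lag is a negative multiple of $m$.* Its exponent is at most $b\varphi_1(\varphi_1-\eta_n)\le bh/(m^2N)\le1$. There are at most $h/m\le Nm/b$ such lags, so they contribute at most $eNm/b$.

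This proves (D.2) and the theorem. □
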